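\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bits}{\mathrm{bits}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\kcenter}{\textsf{$k$-Center}\xspace}
\newcommand{\onecenter}{\textsf{$1$-Center}\xspace}
\newcommand{\densestball}{\textsf{DensestBall}\xspace}
\newcommand{\onecluster}{\textsf{$1$-Cluster}\xspace}
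\newcommand{\kmeans}{\textsf{$k$-means}\xspace}
\newcommand{\kmedian}{\textsf{$k$-median}\xspace}

\title{Differentially Private Clustering Beyond Euclidean Space:\\ A Gap in Approximation Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghazi, Kumar and Manurangsi showed that efficient differentially private clustering in Euclidean space attains essentially the non-private approximation ratios, and asked about other metric spaces. We show that privacy can worsen the ratio there.

Consider \kcenter in $\ell_\infty$, or \densestball, \onecluster or $1$-median for point sets under the Hausdorff distance. Ratio $2$ is easy without privacy, and ratio $1+\alpha$ is possible with privacy in exponential time. Assuming that the Short Integer Solution problem is nearly exponentially hard, we prove that no polynomial-time private algorithm has ratio below $3$, even with additive error $n^{0.99}$. For $1$-means the gap is $4$ versus $9$. For \kcenter with public candidate centers, $3$ is the exact threshold. For sequences of point sets, the same gaps follow from one-way functions alone.
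\end{abstract}

\section{Introduction}\label{sec:intro}

Differential Privacy (DP)~\cite{DMNS06,DKMMN06} limits how much the output of an algorithm may depend on any one record. In clustering this forces an additive error. It is less clear whether it also forces a worse approximation ratio.

For Euclidean space, Ghazi, Kumar and Manurangsi~\cite{GKM20} showed that it does not. Their polynomial-time DP algorithms for \densestball, \onecluster, \kmeans and \kmedian come within a factor $1+\alpha$ of the best non-private ratios, for every $\alpha>0$. Later work obtained such guarantees in other privacy models (see~\cite{DHS24}). The last open question of~\cite{GKM20} asks to extend the results to other metric spaces. In this work we show that, under cryptographic assumptions, there is no general extension.

\paragraph{Clustering Formulations.}
The input consists of $n$ records, each a point of a metric space. We use three spaces.
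\begin{itemize}[nosep]
\item $\ell_\infty$ is the cube $[-3,3]^d$ with the maximum norm. The scale is chosen for convenience.
\item $\cH$ consists of the non-empty subsets of this cube with at most $m$ points, under the \emph{Hausdorff distance}. Two sets are within distance $r$ if every point of either is within distance $r$ of the other set. Clustering under this distance is studied, e.g., in~\cite{NT20}.
\item $\cH^L$ consists of sequences of $L$ elements of $\cH$, called frames. The distance is the largest Hausdorff distance between corresponding frames.
\end{itemize}

\begin{definition}[\kcenter]
We are given $r>0$ and promised that some $k$ balls of radius $r$ contain all records. A \emph{$(w,t)$-approximation} is a set of $k$ balls of radius $wr$ that contain all but $t$ records. In the version \emph{with candidates}, we are also given a public list $\cC$ containing the centers of the promised balls. The output centers need not belong to $\cC$.
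\end{definition}

The case $k=1$ is the \onecenter problem of~\cite{GKM20}; see also~\cite{MS22}. The other problems are as in~\cite{GKM20,NSV16}. For \densestball, a $(w,t)$-approximation is a ball of radius $wr$ that contains at most $t$ fewer records than the best ball of the given radius $r$. For \onecluster, it is a ball with at least $T-t$ records whose radius is at most $w$ times that of the smallest ball with $T$ records. The cost in $(k,p)$-Clustering is the sum of the $p$th powers of the distances to the nearest of $k$ centers, and a $(w,t)$-approximation has cost at most $w\cdot\mathrm{OPT}+t$. The cases $p=1,2$ are \kmedian and \kmeans.

Efficiency and privacy are each easy to obtain alone. Without privacy, using records as centers gives ratio $2$ for \kcenter~\cite{Gon85}, \densestball and \onecluster, and ratio $2^p$ for $(k,p)$-Clustering with constant $k$. Without a time bound, the Exponential Mechanism~\cite{MT07} over a fine grid gives ratio $1+\alpha$, with additive error nearly linear in the number of coordinates of a solution.

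\paragraph{Main Results.}
Our lower bounds, summarized in Table~\ref{tab:main}, allow $\eps=O(\log n)$ and $\delta=1/(100n)$. They also allow additive error $n^{1-\Omega(1)}$ times any polynomial in the other parameters.

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c|c|l}
\hline
Problem & Space & Non-private & Private & Assumption & Reference\\
\hline
\densestball, \onecluster & $\ell_2$ & $1+\alpha$ & $\le 1+\alpha$ & none & \cite{GKM20}\\
\kcenter & $\ell_2$ & $2$ & $\le 2+\alpha$ & none & Thm.~\ref{thm:euclid}\\
\hline
\kcenter & $\ell_\infty$ & $2$ & $\ge3$ & SIS & Thm.~\ref{thm:kcenter}\\
\kcenter with candidates & $\ell_\infty$ & $2$ & $=3$ & SIS & Thms.~\ref{thm:kcenter}, \ref{thm:three}\\
\densestball, \onecluster, $1$-median & $\cH$ & $2$ & $\ge3$ & SIS & Thm.~\ref{thm:haus}\\
$1$-means & $\cH$ & $4$ & $\ge9$ & SIS & Thm.~\ref{thm:haus}\\
\densestball, \onecluster, \kmedian & $\cH^L$ & $2$ & $\ge3$ & OWF & Thm.~\ref{thm:owf}\\
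\kmeans & $\cH^L$ & $4$ & $\ge9$ & OWF & Thm.~\ref{thm:owf}\\
\hline
\end{tabular}
\caption{Polynomial-time approximation ratios. OWF stands for one-way functions. In the last two rows, $k$ is a constant that grows as the ratio approaches the stated bound.}
\label{tab:main}
\end{table}

(i) For \kcenter in $\ell_\infty$, no efficient DP algorithm has ratio below $3$, assuming nearly exponential hardness of the Short Integer Solution (SIS) problem. This holds even with candidates, where we give a matching algorithm. In Euclidean space, by contrast, we derive ratio $2+\alpha$ from~\cite{GKM20}.

(ii) Under the same assumption, all four problems of~\cite{GKM20} have a gap in $\cH$, already for one center.

(iii) In $\cH^L$, the four problems have a gap if one-way functions exist.

To our knowledge, these are the first separations between the private and non-private polynomial-time ratios of standard clustering problems that persist when a polynomial additive error is allowed.

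\paragraph{Overview of the Framework.}
The $2$-approximation for \kcenter publishes some of its records. We build instances on which there is no other efficient way to beat $3$, in three steps.

(i) Cutting signatures into views. A digital signature is cut into $J$ short \emph{views}. Each view is shared by many signatures and is harmless. However, any $\kappa\ll J$ consistent views determine a valid signature.

(ii) Embedding. Each \emph{facility} carries one view and one vertex of a hard hitting set instance. A record is at distance $1$ from the facilities that spell out its own signature along one hyperedge. We show that a ball of radius below $3$, centered anywhere, covers little beyond the records of a consistent set of facilities.

(iii) Extraction. If every output ball corresponds to fewer than $\kappa$ facilities, the algorithm has found a small hitting set. Otherwise it has published a signature, which an efficient DP algorithm cannot do.

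\paragraph{Related Work.}
Dwork et al.~\cite{DNRRV09} used signatures to prove hardness of private synthetic data, and Ullman and Vadhan~\cite{UV11} combined this idea with PCPs. We use both ideas. The closest result on clustering is due to Ghazi et al.~\cite{GGKKKM26}. From one-way functions, they rule out efficient private \kmeans \emph{coresets} of accuracy $1\pm\alpha$, for a small constant $\alpha$ in $\ell_\infty$ and for $\alpha=\Theta(1/d^2)$ in $\ell_2$. A coreset must preserve the cost of every solution, so their result does not limit algorithms that output one good solution. Bun and Zhandry~\cite{BZ16} separated efficient private and non-private learning with a concept class built from an encryption scheme. Our metric spaces are defined without any cryptography.

\paragraph{Organization.}
Section~\ref{sec:prelim} states the model and the assumption. Section~\ref{sec:kcenter} treats \kcenter, and Section~\ref{sec:haus} the problems of~\cite{GKM20}. The algorithms are in Section~\ref{sec:upper} and open questions in Section~\ref{sec:conc}. The appendix proves the remaining lemmas.

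\section{Preliminaries}\label{sec:prelim}

\paragraph{Differential Privacy.}
An algorithm $\cA$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\cA(X)\in S]\le e^\eps\Pr[\cA(X')\in S]+\delta$ for all events $S$ and all datasets $X,X'$ that differ by adding or removing a record. We write $\eps$-DP when $\delta=0$. As usual, privacy and running time are required on all inputs, including those that violate a promise. If one record changes a vector of counts by at most $\Delta$ in $\ell_1$ norm, then adding discrete Laplace noise of scale $\Delta$ to each count is $1$-DP.

\begin{definition}
An \emph{efficient private $w$-approximation} is an algorithm with the following properties, where $P$ is the product of those of $k,d,m,L,|\cC|$ that apply. It runs in time $\poly(n,P)$. It is $(\eps,\delta)$-DP with $\eps=O(\log n)$ and $\delta\le1/(100n)$. With probability at least $2/3$, it outputs a $(w,t)$-approximation with $t\le n^{1-\Omega(1)}\poly(P)$.
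\end{definition}

\paragraph{Short Integer Solution.}
For a dimension $\lambda$, let $q$ be the least prime above $\lambda^6$ and let $\bar m=\lambda(\lceil\log_2q\rceil+2)$. In SIS we are given a uniformly random matrix in $\F_q^{\lambda\times(\bar m+1)}$. We must find a non-zero integer vector in its kernel with entries of absolute value at most $2\lambda^3$. One exists by the pigeonhole principle.

\begin{assumption}\label{as:sis}
For every constant $\gamma>0$ and all large $\lambda$, no circuit of size $2^{\lambda^{1-\gamma}}$ solves SIS with probability at least $2^{-\lambda^{1-\gamma}}$.
\end{assumption}

We use this for one small absolute constant $\gamma$. SIS is as hard as approximating standard lattice problems within polynomial factors in the worst case~\cite{Ajt96,MR07}, and the best attacks we know of take time $2^{\Theta(\lambda)}$. Our reductions are non-uniform. We ignore sampling errors, including those from cutting off rejection sampling, since they can be made at most $2^{-\lambda}$ in total.

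\section{Private \kcenter in $\ell_\infty$}\label{sec:kcenter}

\begin{theorem}\label{thm:kcenter}
Under Assumption~\ref{as:sis}, \kcenter in $\ell_\infty$ has no efficient private $w$-approximation for any $w<3$. This holds even with candidates, and even if the algorithm may output $k(\log k)^{c}$ balls, for some absolute constant $c>0$.
\end{theorem}

Throughout this section $\lambda$ tends to infinity, $\gamma\le0.01$ is a constant fixed below, and
\[
M=2^{\lceil\lambda^{1-3\gamma}\rceil},\qquad n=2^{\lceil\lambda^{1-2\gamma}\rceil}.
\]

\subsection{Signatures, Views and Hitting Sets}

We need three ingredients. They are assembled from known techniques and proved in Appendix~\ref{app:ingredients}.

\begin{lemma}[Signatures]\label{lem:sig}
There is a distribution on public keys, and for each key a distribution $\cD$ on \emph{valid signatures}, such that a key and any number of independent samples from $\cD$ can be generated together in time $\poly(\lambda)$ per sample. Under Assumption~\ref{as:sis}, the following holds for every constant $c$ and all large $\lambda$.

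Let a circuit of size $n^c$ receive the key and $3n$ blocks, each of $n$ independent samples. Suppose it is $(c\log n,1/(100n))$-DP with respect to blanking out one block. Then it outputs a valid signature with probability at most $1/4$.
\end{lemma}

Two partial assignments are \emph{consistent} if they agree wherever both are defined.

\begin{lemma}[Views]\label{lem:views}
There is an integer $\kappa$ with $\lambda^{4\gamma}\le\kappa\le\lambda^{O(\gamma)}$ for which the following holds. For every key and every $J\le\lambda$, there are sets $\Sigma_1,\dots,\Sigma_J$ of partial assignments to at most $\lambda^2$ Boolean variables, which can be listed in time $M^{o(1)}$, such that:
\begin{enumerate}[nosep,label=(\alph*)]
\item a valid signature $\sigma$ yields pairwise consistent \emph{views} $\sigma_1\in\Sigma_1,\dots,\sigma_J\in\Sigma_J$;
\item pairwise consistent members of any $\kappa$ of the $J$ sets yield a valid signature.
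\end{enumerate}
Both maps take time $\poly(\lambda)$.
\end{lemma}

\begin{lemma}[Hitting sets]\label{lem:hit}
For every $g\ge2$ there is $2\le R\le g^{O(1)}$ for which the following holds. In time $|\psi|^{O(\log g)}2^{O(R)}$, a 3CNF formula $\psi$ can be mapped to a hypergraph $(V,E)$ with $V=Z\times[R]$ and a coloring $\chi:V\to[2R]$ such that:
\begin{enumerate}[nosep,label=(\alph*)]
\item every hyperedge is non-empty and has no repeated color, and $e_z:=\{z\}\times[R]\in E$ for all $z\in Z$;
\item if $\psi$ is satisfiable, some set of $|Z|$ vertices meets every hyperedge;
\item otherwise, no set of at most $g|Z|$ vertices meets every hyperedge.
\end{enumerate}
\end{lemma}

Fix a formula $\psi$ of size at most $\lambda^3$. Apply Lemma~\ref{lem:hit} with $g=8\kappa^2$ and Lemma~\ref{lem:views} with $J=2R$. Since $J\le\lambda^{O(\gamma)}$, we can fix $\gamma$ so that $J\le\lambda^{0.01}$. Set
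\begin{gather*}
k=2|Z|M,\qquad m=\kappa k,\qquad \beta=\frac{2^{-J^2}}{4|E|},\\
\theta=2^{-\lceil\lambda^{0.6}\rceil},\qquad\eta=\theta^{2J},\qquad s=\lceil3\lambda^{0.4}\rceil,\qquad h=s(3J^2)^s.
\end{gather*}
We will repeatedly use the following separation of scales:
\begin{equation}\label{eq:scales}
\kappa,\ J,\ |V|,\ h,\ 1/\beta\ \le\ \theta^{-o(1)},\qquad\quad \theta^{-J^3},\ |\Sigma_j|\ \le\ M^{o(1)},\qquad\quad M,\ m\ \le\ n^{o(1)}.
\end{equation}

\subsection{Facilities and Clients}

Let $\pi_{j,a}=\Pr_{\sigma\sim\cD}[\sigma_j=a]$. The \emph{setup} takes $n$ samples from $\cD$ and does the following.
\begin{enumerate}[nosep]
\item For each $j$ and $a\in\Sigma_j$, count the samples with $\sigma_j=a$ and add discrete Laplace noise of scale $J$. Divide by $n$ and clip to $[0,1]$ to get $\hat\pi_{j,a}$.
\item For each $v\in V$ and $a\in\Sigma_{\chi(v)}$, create a \emph{class} $U_{v,a}$ of $\lceil M\hat\pi_{\chi(v),a}+\sqrt M\rceil$ new \emph{facilities}. They have color $\chi(v)$ and view $a$. Let $F_v=\bigcup_aU_{v,a}$ and $F=\bigcup_vF_v$.
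\item Give each facility an independent uniform word in $[b]^D$, where $b=\eta^{-2}$ and $D=\lceil b\ln(1/\theta)\rceil$. Two facilities are \emph{adjacent} if their words differ in every position.
\end{enumerate}
The setup is $1$-DP. The adjacency graph resembles a random graph of density $\theta$. Unlike in a random graph, each non-edge has a short certificate, and this will keep the dimension small. Write $N(A)$ for the set of common neighbors of $A\subseteq F$.

\begin{lemma}\label{lem:setup}
With probability $1-o(1)$ the setup is \emph{good}, meaning that:
\begin{enumerate}[nosep,label=(S\arabic*)]
\item $|U_{v,a}|\ge\max\{M\pi_{\chi(v),a},\sqrt M\}$ and $|F_v|\le(1+1/J)M$ for all $v,a$;
\item $|N(A)\cap U|=(1\pm\eta)\theta^{|A|}|U|$ for every class $U$ and every $A\subseteq F$ with $|A|\le J$;
\item if $P_1,\dots,P_h,P'_1,\dots,P'_h\subseteq F$ are pairwise disjoint and have size at most $J$, then there is no edge between some $P_i$ and some $P'_{i'}$.
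\end{enumerate}
\end{lemma}

Two distinct facilities \emph{conflict} if they have the same color, have inconsistent views, or are not adjacent. A \emph{client} is a non-empty set of facilities with no conflicts, so it has at most $J$ members. Clients $x,x'$ are \emph{opposed} if every member of $x$ conflicts with every member of $x'$.

For $e\in E$ we define a distribution $\mu_e$ on clients. Draw $\sigma\sim\cD$, and write $U_v(\sigma)=U_{v,\sigma_{\chi(v)}}$. Choose one facility from $U_v(\sigma)$ for each $v\in e$, uniformly among the choices that are pairwise adjacent. In a good setup, rejection sampling does this in time $n^{o(1)}$. Let $\mu$ be the uniform mixture of the $\mu_e$.

\begin{lemma}\label{lem:stats}
In a good setup, the following hold for all $e\in E$ and all distinct $f,f'\in F$.
\begin{enumerate}[nosep,label=(\alph*)]
\item $\Pr_{x\sim\mu_e}[f\in x]\le(1+1/J)/M$.
\item $\Pr_{x\sim\mu_e}[f\in x\text{ and }x\setminus\{f\}\text{ meets }N(f')\cup\{f'\}]\le6J\theta/M$.
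\item If $\psi$ is unsatisfiable, then $\Pr_{x\sim\mu}[x\cap Q=\emptyset]\ge2\beta$ for every $Q\subseteq F$ with $|Q|\le\kappa m$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:graph}. We now place facilities and clients in the cube. Until Section~\ref{sec:together}, we assume that the setup is good.

\begin{lemma}[Embedding]\label{lem:embed}
There is a map $\phi$ from facilities and clients to $\{-3,\dots,3\}^d$, with $d\le M^{o(1)}$ and computable in time $n^{o(1)}$, such that $\|\phi(x)-\phi(f)\|_\infty\le1$ whenever $f\in x$, and $\|\phi(x)-\phi(x')\|_\infty=6$ whenever $x,x'$ are opposed.
\end{lemma}

\begin{proof}
For colors $j,j'$, a \emph{certificate} is a pair $(S,S')$ of sets of facilities, of colors $j$ and $j'$ respectively, such that all pairs in $S\times S'$ conflict. At most $b^3$ certificates cover all conflicts between the two colors. For $j=j'$, give the facilities distinct $\lambda$-bit names and use a bit where the names differ. For $j\ne j'$, use a variable that the two views set to opposite values, or a position and a letter that the two words share.

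There is one coordinate for each choice of non-empty color sets $I,I'$ and of one such certificate $(S_{jj'},S'_{jj'})$ for every $(j,j')\in I\times I'$. Thus $d\le4^Jb^{3J^2}\le M^{o(1)}$. For this coordinate let
\[
F^+=\bigcup_{j\in I}\bigcap_{j'\in I'}S_{jj'},\qquad F^-=\bigcup_{j'\in I'}\bigcap_{j\in I}S'_{jj'}.
\]
Every member of $F^+$ conflicts with every member of $F^-$. Hence these sets are disjoint and no client meets both. A facility gets value $\pm2$ if it lies in $F^\pm$, and $0$ otherwise. A client gets $\pm3$ if it is contained in $F^\pm$, gets $\pm1$ if it meets $F^\pm$ without being contained in it, and gets $0$ otherwise.

Let $f\in x$. If $f\in F^\pm$, then $x$ has value $\pm1$ or $\pm3$, with the same sign as $f$. Otherwise $f$ has value $0$ and $x$ has value in $\{-1,0,1\}$. This proves the first claim.

If $x,x'$ are opposed, let $I,I'$ be their color sets and choose a certificate for each pair in $x\times x'$. Then $x\subseteq F^+$ and $x'\subseteq F^-$, so their values are $3$ and $-3$.
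\end{proof}

\subsection{What a Ball Can Cover}

For $y\in\R^d$, let $K_y$ be the set of clients $x$ with $\|\phi(x)-y\|_\infty<3$. It contains no opposed pair. Let
\[
\nu_y(f)=\Pr_{x\sim\mu}[f\in x\text{ and }x\in K_y],\qquad\xi=\sqrt\theta/M.
\]
The next lemma says that a few non-conflicting facilities account for almost all of $K_y$.

\begin{lemma}\label{lem:stars}
For every $y\in\R^d$:
\begin{enumerate}[nosep,label=(\alph*)]
\item no two facilities with $\nu_y\ge\xi$ conflict;
\item $\Pr_{x\sim\mu}[x\in K_y\text{ and }\nu_y(f)<3\xi\text{ for all }f\in x]\le6hJ\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $f,f'$ conflict and $\nu_y(f),\nu_y(f')\ge\xi$. We pick clients $x_1,\dots,x_h\in K_y$ containing $f$, and $x'_1,\dots,x'_h\in K_y$ containing $f'$. Write $P_i=x_i\setminus\{f\}$ and $P'_i=x'_i\setminus\{f'\}$. We require that these $2h$ sets be pairwise disjoint, that each $P_i$ avoid $N(f')\cup\{f'\}$, and that each $P'_i$ avoid $N(f)\cup\{f\}$.

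The clients can be picked one at a time. The earlier sets use at most $2hJ$ facilities, all different from $f$ and $f'$. By Lemma~\ref{lem:stats}(b), the requirements exclude clients of total probability at most $(2hJ+1)\cdot6J\theta/M$. This is less than $\xi$ by~\eqref{eq:scales}.

By (S3), there is no edge between some $P_i$ and $P'_{i'}$. Then $x_i$ and $x'_{i'}$ are opposed, a contradiction.

(b) By (S3), any $2h$ pairwise disjoint clients include an opposed pair. So a maximal family of pairwise disjoint clients in $K_y$ has fewer than $2h$ members. Its union $W$ has at most $2hJ$ facilities and meets every client of $K_y$. Now sum $\nu_y(f)$ over the $f\in W$ with $\nu_y(f)<3\xi$.
\end{proof}

We say that $Y\subseteq\R^d$ \emph{covers} $\mu$ if $\Pr_{x\sim\mu}[x\notin\bigcup_{y\in Y}K_y]<\beta$.

\begin{lemma}[Extraction]\label{lem:extract}
There is a $\poly(n)$-time algorithm that takes a set $Y$ of at most $m$ points and $n$ fresh samples from $\cD$, and is $1$-DP in the samples. If $\psi$ is unsatisfiable and $Y$ covers $\mu$, it outputs a valid signature with probability $1-o(1)$.
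\end{lemma}

\begin{proof}
Turn each sample into a client $x\sim\mu$. For every $(y,f)\in Y\times F$, count the clients in $K_y$ that contain $f$. Add discrete Laplace noise of scale $mJ$ and divide by $n$. One client affects at most $mJ$ counts, so this is $1$-DP. Let $Q_y$ be the set of $f$ whose estimate is at least $2\xi$.

The quantities $m$, $|F|$ and $1/\xi$ are $n^{o(1)}$. So with probability $1-o(1)$, every estimate is within $\xi$ of $\nu_y(f)$. Then $Q_y$ contains every $f$ with $\nu_y(f)\ge3\xi$, and it has no conflicts by Lemma~\ref{lem:stars}(a). If some $Q_y$ has at least $\kappa$ members, they have distinct colors and consistent views, and Lemma~\ref{lem:views}(b) gives a valid signature.

Otherwise $Q=\bigcup_yQ_y$ has at most $\kappa m$ members. By Lemma~\ref{lem:stats}(c), a random client avoids $Q$ with probability at least $2\beta$. By Lemma~\ref{lem:stars}(b), it avoids $Q$ and lies in some $K_y$ with probability at most
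\[
m\cdot6hJ\xi=12hJ\kappa|Z|\sqrt\theta\le\beta.
\]
So $Y$ does not cover $\mu$.
\end{proof}

\subsection{Putting Things Together}\label{sec:together}

Consider the following experiment. Generate a key and run the setup. Create $n$ records, each computed in time $\poly(n)$ from the setup and its own block of $n$ fresh signatures. Run an efficient private algorithm $\cA$ on them, giving it $\cC=\phi(F)$ as public input. Let $Y$ be its output, a set of at most $m$ points. If the setup is not good, any step that fails or runs too long returns a default value.

\begin{lemma}\label{lem:nocover}
Under Assumption~\ref{as:sis}, if $\psi$ is unsatisfiable, the probability that the setup is good and $Y$ covers $\mu$ is at most $1/4+o(1)$.
\end{lemma}

\begin{proof}
Run the setup, $\cA$ and the extractor on three disjoint groups of $n$ blocks. The setup and the extractor use one signature from each of their blocks. Given the outputs of the earlier stages, each stage is private in its own group and does not read the other groups. So the whole procedure is $(\max\{\eps,1\},\delta)$-DP with respect to blanking out a block.

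By Lemma~\ref{lem:sig}, it outputs a valid signature with probability at most $1/4$. By Lemma~\ref{lem:extract}, it does so with probability $1-o(1)$ given the event in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kcenter}]
Suppose that $\cA$ is such an algorithm, with $c=4\gamma$. Since $\log k\le\lambda$, it outputs at most $m$ centers. Run the experiment with $r=1$, where each record is $\phi(x)$ for some $x\sim\mu$. \emph{Accept} if at most $\beta n/2$ records are at distance at least $3$ from $Y$.

Suppose that $\psi$ is satisfiable, with hitting set $H$ of size $|Z|$, and that the setup is good. The set $\bigcup_{v\in H}F_v$ has at most $k$ facilities and meets every client drawn from $\mu$. By Lemma~\ref{lem:embed} the promise holds, with centers in $\cC$. The additive error is $n^{1-\Omega(1)}\le\beta n/2$. So we accept with probability at least $2/3-o(1)$.

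Suppose that $\psi$ is unsatisfiable. The set $K_y$ depends only on which of the seven coordinate values are at distance less than $3$ from each coordinate of $y$. Hence there are at most $2^{7dm}=\exp(n^{o(1)})$ possible sets $\bigcup_{y\in Y}K_y$. By Hoeffding's inequality, with probability $1-o(1)$ the empirical measure of each is within $\beta/4$ of its measure under $\mu$. In that case, acceptance implies that $Y$ covers $\mu$. By Lemma~\ref{lem:nocover}, we accept with probability at most $1/4+o(1)$.

We can therefore decide satisfiability of formulas of size $\lambda^3$ with circuits of size $\poly(n)$. A solution to SIS can be verified by a circuit of size $\lambda^{2+o(1)}$. Fixing the bits of a solution one at a time thus solves SIS in size $\poly(n)<2^{\lambda^{1-\gamma}}$, contradicting Assumption~\ref{as:sis}.
\end{proof}

\section{Private \densestball, \onecluster, \kmeans and \kmedian}\label{sec:haus}

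\subsection{Point Sets}

For \onecenter in $\cH$, the version with candidates gives a public list of points of the cube, and promises a center that is a subset of this list.

\begin{theorem}\label{thm:haus}
Under Assumption~\ref{as:sis}, in the space $\cH$ there is no efficient private $w$-approximation
\begin{enumerate}[nosep,label=(\alph*)]
\item for \densestball, \onecluster, or \onecenter (even with candidates), for any constant $w<3$;
\item for $(1,p)$-Clustering, for any constants $p\ge1$ and $w<3^p$.
\end{enumerate}
\end{theorem}

We turn a \kcenter solution into a single point of $\cH$. The Hausdorff distance is two-sided, so each record now needs a point near every facility that the solution might use. It must achieve this with at most $m$ points.

\begin{proof}
Use the experiment of Section~\ref{sec:together}, building each record as follows.
\begin{enumerate}[nosep]
\item For each $z\in Z$, draw a pool of $M^2$ clients from $\mu_{e_z}$. Call a facility of $\bigcup_{v\in e_z}F_v$ \emph{frequent} if it lies in at least $M/4$ of them. Greedily choose pool clients until they contain all frequent facilities, and include their images under $\phi$.
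\item Include $\phi(f)$ for every facility $f$ that is not frequent.
\item Include the images of $M$ independent \emph{test clients} drawn from $\mu$.
\end{enumerate}
This uses $|Z|M^2+M\le n$ signatures. A record with more than $m$ points is replaced by $\{0\}$.

\paragraph{Size.}
Assume that the setup is good. For $v\in e_z$, call $f\in F_v$ \emph{light} if $\Pr_{\mu_{e_z}}[f\in x]<1/(2M)$. These probabilities sum to $1$ over $F_v$. By Lemma~\ref{lem:stats}(a) and (S1), the numbers $(1+1/J)/M-\Pr_{\mu_{e_z}}[f\in x]$ are non-negative, and their sum over $F_v$ is at most $(1+1/J)^2-1\le3/J$. So $F_v$ has at most $6M/J$ light facilities, and each $z$ has at most $3M$. By the Chernoff bound, with probability $1-o(1)$ every facility that is not light is frequent in all $n$ records. Assume this as well.

If $u$ frequent facilities of $z$ are still uncovered, some pool client contains at least $u/(4M)$ of them. Initially $u\le JM$. After $\lceil4M\ln J\rceil$ greedy steps we have $u\le M$, and $M$ more steps finish. So every record has $O(|Z|M\log J)\le m$ points and none is replaced.

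\paragraph{Satisfiable formulas.}
Let $H$ be a hitting set of size $|Z|$. Let $C$ be the image of $\bigcup_{v\in H}F_v$ and of all light facilities, so $|C|\le5|Z|M\le m$. Every client in a record is within distance $1$ of $C$, and every facility included in Step~2 belongs to $C$. Conversely, Steps~1 and~2 put a point of each record within distance $1$ of every facility. So all records are within Hausdorff distance $1$ of $C$.

Run $\cA$, with $r=1$ or $T=n$ where needed. \emph{Accept} if at least $\beta n$ records are at distance less than $3$ from the output center $Y$. A successful run has at least $n-t$ such records in case~(a), and at least $(1-w/3^p-o(1))n$ in case~(b). So we accept with probability at least $2/3-o(1)$.

\paragraph{Unsatisfiable formulas.}
If a record is at distance less than $3$ from $Y$, all its test clients lie in $\bigcup_{y\in Y}K_y$. For a fixed $Y$ that does not cover $\mu$, the latter event has probability at most $e^{-\beta M}\le\beta/2$. Apply Hoeffding's inequality to each of the at most $2^{7dm}$ possible unions. With probability $1-o(1)$, acceptance implies that $Y$ covers $\mu$. By Lemma~\ref{lem:nocover}, we accept with probability at most $1/4+o(1)$. We conclude as in Theorem~\ref{thm:kcenter}.
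\end{proof}

\subsection{Sequences of Point Sets}

For sequences there is a shorter argument, which needs a much weaker assumption.

\begin{theorem}\label{thm:owf}
Assume that one-way functions secure against polynomial-size circuits exist. In $\cH^L$, \densestball and \onecluster have no efficient private $w$-approximation for any $w<3$. For all $p\ge1$ and $w<3^p$, there is a constant $k$ for which $(k,p)$-Clustering has none.
\end{theorem}

\begin{proof}
By~\cite{Rom90}, there is a signature scheme that is unforgeable under chosen-message attacks. The standard reduction to Vertex Cover maps a public key to a graph $\Gamma$ and a number $a$, such that valid signed messages and vertex covers of size at most $a$ can be computed from each other. By subdividing every edge twice, we may assume that $\Gamma$ is triangle-free. Remove its isolated vertices, and let $b$ be its number of edges.

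\paragraph{A gadget.}
Put a midpoint $c_e$ on each edge $e$ of $\Gamma$, and attach a leaf $t_e$ to $c_e$. Add $2b$ disjoint paths with vertices $-3,\dots,3$, and call $b$ of them left and $b$ right. Truncate the path metric of this graph at $6$. Mapping each vertex to its vector of distances, minus $3$, embeds the metric isometrically in a cube $[-3,3]^d$. Let $m=a+4b$ and define these elements of $\cH$:
\begin{center}
\begin{tabular}{c|c|c|c}
 & in the subdivided graph & on each left path & on each right path\\\hline
$X_\sigma$ & the vertex cover given by $\sigma$ & $\pm1$ & $\pm1$\\
$C_+$ & all $c_e$ & $\pm2$ & $0$\\
$T_+$ & all $t_e$ & $\pm3$ & $0$
\end{tabular}
\end{center}
Define $C_-$ and $T_-$ by exchanging left and right. Then $C_\pm$ is within distance $1$ of $T_\pm$, and of $X_\sigma$ for every valid signed message $\sigma$.

Suppose that $Y\in\cH$ is at distance less than $3$ from both $T_+$ and $T_-$. It needs a separate point for each of the $4b$ path ends, which leaves at most $a$ points for the leaves. Leaves of disjoint edges are at distance $6$. So the edges served by one point intersect pairwise, and they share a vertex because $\Gamma$ is triangle-free. Thus $Y$ yields a vertex cover of size at most $a$, and hence a valid signed message.

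\paragraph{The reduction.}
Dinur et al.~\cite{DKPS10} proved that for all $k\ge3$ and $\zeta>0$, it is NP-hard to distinguish the following two cases for a graph $G$. In the YES case, $k$ independent sets together contain a $1-\zeta$ fraction of the vertices. In the NO case, every independent set contains at most a $1/k^2+\zeta$ fraction.

We use one frame for each edge of $G$, as~\cite{CKL21} use one coordinate per edge. Orient the edges, take the size of $G$ as the security parameter, and let $n$ be a large enough polynomial that $t=o(n)$. Divide the records evenly among the vertices. Record $i$ receives a signature $\sigma$ of the message $i$. In frame $uv$, it equals $T_+$ if its vertex is $u$, equals $T_-$ if its vertex is $v$, and equals $X_\sigma$ otherwise.

For an independent set $I$, put $C_+$ in frame $uv$ if $u\in I$, and $C_-$ otherwise. This center is within distance $1$ of all records of $I$. So in the YES case, some ball of radius $1$ contains at least $(1-\zeta)n/k$ records, and $\mathrm{OPT}\le(1+6^p\zeta)n$.

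We claim that an efficient private algorithm outputs a frame at distance less than $3$ from both $T_+$ and $T_-$ with probability at most $1/4$. Otherwise we obtain a valid signed message with probability above $1/4$. If the message lies outside $[n]$ with probability at least $1/8$, this is a forgery. If not, it equals some fixed $i$ with probability at least $1/(8n)$. After removing record $i$, it still equals $i$ with probability at least $e^{-\eps}(1/(8n)-\delta)\ge1/\poly(n)$, which is again a forgery.

So with probability at least $3/4$, the records at distance less than $3$ from any one output center belong to an independent set. In the NO case, an output ball of radius below $3$ then has at most $(1/k^2+\zeta)n$ records, and $k$ output centers have cost at least $3^p(1-1/k-k\zeta)n$. For large $k$ and small $\zeta$, any of the algorithms in the statement therefore distinguishes the two cases. (For \onecluster, take $T=\lceil(1-\zeta)n/k\rceil$.) Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$, which contradicts the assumption.
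\end{proof}

\section{Upper Bounds}\label{sec:upper}

\subsection{Ratio $3$ with Candidates}

A private version of the greedy $k$-supplier algorithm of Hochbaum and Shmoys~\cite{HS86} matches our lower bounds for the problems with candidates.

\begin{theorem}\label{thm:three}
In any metric space with efficiently computable distances, \kcenter with candidates has a polynomial-time $\eps$-DP algorithm that outputs a $(3,O(k^2\log(k|\cC|)/\eps))$-approximation with probability $0.99$. The same holds for \onecenter with candidates in $\cH$, with $m$ in place of $k$.
\end{theorem}

\begin{proof}
View each record as a set of points, which is a singleton for \kcenter. Let $C^*\subseteq\cC$ be the promised solution. Start with $Y=\emptyset$, and call a point \emph{uncovered} if it is farther than $3r$ from $Y$. The score of $c\in\cC$ is the number of records with an uncovered point within distance $r$ of $c$.

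Repeat at most $k$ times: select $c$ by the Exponential Mechanism and estimate its score with Laplace noise, each with privacy parameter $\eps/(2k)$. If the estimate exceeds $\tau$, add $c$ to $Y$, and otherwise stop. This is $\eps$-DP. For a suitable $\tau=O(k\log(k|\cC|)/\eps)$, all selection and estimation errors are at most $\tau$ with probability $0.99$.

An added $c$ has positive score. So it is within $2r$ of a member of $C^*$ that was farther than $2r$ from $Y$. After $k$ additions, no point is uncovered. If we stop earlier, all scores are at most $3\tau$, so at most $3k\tau$ records have an uncovered point. In $\cH$, each point of $C^*$ is within $r$ of every record, so each point of $Y$ is within $3r$ of every record. If $Y$ is empty, then $n\le3k\tau$ and any output will do.
\end{proof}

\subsection{Ratio $2+\alpha$ in Euclidean Space}

We use the following theorem of~\cite{GKM20}. In the Euclidean unit ball, \densestball has an $\eps$-DP algorithm with ratio $1+\alpha$, failure probability $\beta'$ and additive error $O_\alpha(\frac d\eps\log\frac d{\beta'r})$. It runs in time $(nd/\beta')^{O_\alpha(1)}\poly\log(1/r)$.

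\begin{theorem}\label{thm:euclid}
For every constant $0<\alpha<1$, \kcenter in the Euclidean unit ball has a polynomial-time $\eps$-DP algorithm that outputs a $(2+\alpha,k^{O_\alpha(1)}\cdot O_\alpha(\frac d\eps\log\frac dr))$-approximation with probability $0.99$.
\end{theorem}

\begin{proof}
Let $\rho_j^2=j\alpha^2r^2/3$ and $j_*=\lceil3/\alpha^2\rceil$. In each of $k$ rounds and for each $j\in[j_*]$, run \densestball on the remaining points with radius $\rho_j$. Use a ratio close enough to $1$ that the output ball $B_j$ has radius at most $\rho_{j+1}$. Estimate the number of remaining points in $B_j$ with Laplace noise. Split the privacy budget and the failure probability evenly, and let $\tau$ bound all errors.

Put $T_j=(4k)^j\tau$. Take the least $j$ whose estimate is at least $T_j$. Output the center $y$ of $B_j$, and remove all points within $(2+\alpha)r$ of $y$. If there is no such $j$, stop. In that case at most $k(T_{j_*}+2\tau)$ points remain, since $\rho_{j_*}\ge r$.

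If $j$ exists, some promised ball, with center $c$, contains at least $(T_j-\tau)/k\ge T_{j-1}+2\tau$ of the remaining points in $B_j$. Suppose that $\|y-c\|>(1+\alpha)r$. Projecting $y$ onto that ball lowers its squared distance to each of these points by more than $\alpha^2r^2$, to below $(j-2)\alpha^2r^2/3$. This is impossible for $j\le2$, and contradicts the minimality of $j$ otherwise. So $\|y-c\|\le(1+\alpha)r$, and each completed round empties a new promised ball.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:conc}

Under cryptographic assumptions, the agreement between private and non-private ratios found in~\cite{GKM20} does not extend to general metric spaces. Several questions remain. We have shown that $3$ is optimal only for the center problems with candidates, and the thresholds of the other problems may be larger. We do not know whether \densestball or \kmedian has a gap in $\ell_\infty$ itself. It is also open whether Theorems~\ref{thm:kcenter} and~\ref{thm:haus} follow from one-way functions.

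\appendix
\section*{Appendix}

Appendix~\ref{app:ingredients} proves Lemmas~\ref{lem:sig}--\ref{lem:hit}, and Appendix~\ref{app:graph} proves Lemmas~\ref{lem:setup} and~\ref{lem:stats}. Symbols introduced within a proof are local to it.

\section{Signatures, Views and Hitting Sets}\label{app:ingredients}

\subsection{Short Signatures: Proof of Lemma~\ref{lem:sig}}

We combine the tag-based trapdoors of~\cite{ABB10,MP12} with the rejection sampler of~\cite{LW15}. The proof is included because we need exponentially small errors.

\paragraph{The scheme.}
Identify $\F_q^\lambda$ with the field $\F_{q^\lambda}$ through a polynomial basis. Let $\Delta=\lambda\lceil\log_2q\rceil$. For $z\in\F_q^\lambda$, let $\bits(z)\in\{0,1\}^\Delta$ be its binary expansion, and let $G$ be the matrix with $G\,\bits(z)=z$. The set $\cT$ of \emph{tags} consists of the non-zero $0/1$ vectors supported on the first $\lceil\lambda^{1-1.5\gamma}\rceil$ coordinates.

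The key is $(A,B,u)$. Here $A\in\F_q^{\lambda\times\bar m}$ and $u\in\F_q^\lambda$ are uniform, and $B=AS$ for a uniform $S\in\{0,1\}^{\bar m\times\Delta}$. A \emph{valid signature} is a triple $(\tau,v,z)\in\cT\times\mathbb Z^{\bar m}\times\F_q^\lambda$ with $\|v\|_\infty\le\lambda^3$ and
\begin{equation}\label{eq:verify}
Av+B\,\bits(z)+\tau z=u.
\end{equation}
The distribution $\cD$ picks a uniform tag, and then a uniform valid signature with that tag.

\paragraph{Sampling.}
Suppose more generally that $B=AS-\tau^*G$, where $\tau^*$ multiplies each column of $G$, and let $\tau\ne\tau^*$. The real key is the case $\tau^*=0$. Draw a uniform integer vector $y$ with $\|y\|_\infty\le\lambda^3+\Delta$, and set
\[
z=(\tau-\tau^*)^{-1}(u-Ay),\qquad v=y-S\,\bits(z).
\]
Then~\eqref{eq:verify} holds. Accept if $\|v\|_\infty\le\lambda^3$. This happens whenever $\|y\|_\infty\le\lambda^3-\Delta$, and so with probability $1-O(\bar m\Delta/\lambda^3)\ge1/2$. Each valid $(v,z)$ arises from exactly one $y$, namely $v+S\,\bits(z)$. So the accepted output is uniform among the valid signatures with tag $\tau$.

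\paragraph{Unforgeability.}
Suppose that a circuit of size $\poly(n)$, given the key and samples from $\cD$, outputs a valid signature with a new tag with probability $1/\poly(n)$. Given an SIS instance $[A\,|\,u]$, choose $\tau^*\in\cT$ and $S$ uniformly, and set $B=AS-\tau^*G$. Draw the tags of the samples, and abort if one equals $\tau^*$. Otherwise complete the samples as above and run the circuit.

The distribution of the outcome depends only on $(\tau^*,A,B,u)$. By the leftover hash lemma, $(A,AS)$ is within statistical distance $\Delta2^{-\lambda}$ of uniform. So $(\tau^*,A,B,u)$ is within $2\Delta2^{-\lambda}$ of an independent tag together with a real key. We therefore obtain a valid signature with tag $\tau^*$ with probability at least
\[
\frac1{|\cT|\poly(n)}-2\Delta2^{-\lambda}>2^{-\lambda^{1-\gamma}}.
\]
For this tag, \eqref{eq:verify} reads $A(v+S\,\bits(z))=u$. So $(v+S\,\bits(z),-1)$ solves SIS, contradicting Assumption~\ref{as:sis}.

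\paragraph{Private algorithms.}
Suppose that the circuit in the lemma outputs a valid signature with probability above $1/4$. By unforgeability, with probability at least $1/8$ the signature is valid and its tag occurs in the input. So for some $i$, with probability at least $1/(24n)$ it is valid and its tag occurs in block $i$.

Generate block $i$, but blank it out of the input. By privacy, this event still has probability at least $n^{-O(1)}\big(\frac1{24n}-\frac1{100n}\big)$. Two of the $3n^2$ tags coincide with probability at most $9n^4/|\cT|=n^{-\omega(1)}$. So with probability $1/\poly(n)$, the circuit outputs a valid signature whose tag it never received. This contradicts unforgeability. \qed

\subsection{Cutting a Signature into Views: Proof of Lemma~\ref{lem:views}}

We run one small PCP on many coordinates in parallel, following~\cite{GLRSW24}. We then group its tests at random, as in~\cite{CCKLMNT17}. We use PCPs of proximity in the following form.

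\begin{fact}[\cite{BGHSV06,DR06}]\label{fact:pcp}
There are a constant $0<\rho<1$ and polynomial-time maps $\Enc,\Dec$ with the following property. A circuit $C(\omega,o)$ with $|o|\le|\omega|$ can be turned in polynomial time into a list of constraints on strings $(W,\Pi,o)$. Each constraint reads $o$ and $O(1)$ fixed bits of $(W,\Pi)$. If $C(\omega,o)=1$, then $W=\Enc(\omega)$ and an efficiently computable $\Pi$ satisfy all constraints. If at most a $\rho$ fraction of the constraints fail, then $C(\Dec(W),o)=1$.
\end{fact}

To obtain this form, let $\Enc$ be a binary code that is efficiently decodable from a constant fraction of errors. Pad $o$ to the length of $\omega$. Apply a constant-query PCP of proximity to the pairs $(\Enc(\omega),\Enc(o))$ with $C(\omega,o)=1$, and answer queries to the second half from $o$.

\paragraph{A linear system.}
Using fast multiplication, a NAND circuit of size $\lambda^{1+o(1)}$ checks the ranges of $\tau,v,z$ and multiplies $\tau$ and $z$ as polynomials. A gate with inputs $a_1,a_2$ and output $a_3$ is expressed by $a_1+a_2+2a_3-a_4=2$, with a slack bit $a_4$. Equation~\eqref{eq:verify} is $\F_q$-linear in the wire values. So valid signatures correspond to the $0/1$ solutions of a linear system over $\F_q$ with $\lambda^{1+o(1)}$ equations and unknowns.

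Let $K=\lceil\lambda^{4\gamma}\rceil$, and let the indices $i,j,l$ range over $0,\dots,K-1$. After padding, the system reads
\[
\sum_j\Phi_{ij}x_j=0\ \text{ for all }i,\qquad x_j\in\{0,1\}^\ell,\qquad x_0=(1,\dots,1),
\]
where $\ell=\lambda^{1-4\gamma+o(1)}$ and each $\Phi_{ij}$ is an $\ell\times\ell$ matrix.

\paragraph{Tests.}
Introduce the vectors $y_{ijl}=\Phi_{ij}x_l$. For $\zeta\in[2K^3]\subseteq\F_q$, put
\[
X_\zeta=\sum_l\zeta^lx_l,\qquad Y_\zeta=\sum_{i,j,l}\zeta^{iK^2+jK+l}y_{ijl},\qquad\Phi_\zeta=\sum_{i,j}\zeta^{iK^2+jK}\Phi_{ij},
\]
so that $Y_\zeta=\Phi_\zeta X_\zeta$. For $c\in[\ell]$, let $\omega_c$ list the $c$th coordinates of all $x_j$ and $y_{ijl}$, and let $o_{\zeta,c}=(\zeta,X_\zeta[c],Y_\zeta[c])$.

A single circuit $C(\omega_c,o_{\zeta,c})$ of size $K^{O(1)}$ checks four things in coordinate $c$: that $x_0=1$, that every $x_j$ is a bit, that $\sum_jy_{ijj}=0$ for all $i$, and that $X_\zeta,Y_\zeta$ equal the sums above. Apply Fact~\ref{fact:pcp} to $C$. Our variables are the bits of strings $W_c$ and $\Pi_{\zeta,c}$, and of the vectors $X_\zeta$ and $Y_\zeta$.

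There is one \emph{test} for each $\zeta$ and each constraint. It checks this constraint on $(W_c,\Pi_{\zeta,c},o_{\zeta,c})$ for every $c$, and it checks that $Y_\zeta=\Phi_\zeta X_\zeta$. Let $\kappa$ be the number of tests, so $K\le\kappa\le K^{O(1)}$. Each test reads $O(\ell\log\lambda)$ bits, and for small $\gamma$ there are at most $\lambda^2$ variables in all. A valid signature gives an assignment that passes every test.

Conversely, suppose that an assignment fails at most a $\rho/3$ fraction of the tests. For at least two thirds of the values $\zeta$, at most a $\rho$ fraction of the tests for $\zeta$ fail. Define $x_j$ and $y_{ijl}$ from the strings $\Dec(W_c)$. For each such $\zeta$, the circuit $C$ accepts in every coordinate, and $Y_\zeta=\Phi_\zeta X_\zeta$ because some test passes. Hence
\[
\sum_{i,j,l}\zeta^{iK^2+jK+l}(y_{ijl}-\Phi_{ij}x_l)=0.
\]
This polynomial in $\zeta$ has degree below $K^3$ and more than $K^3$ roots. So $y_{ijl}=\Phi_{ij}x_l$ for all indices, and the $x_j$ solve the system.

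\paragraph{Views.}
Form $J$ groups, each of $\lceil\log^2\lambda\rceil$ independent uniform tests. The probability that some $\kappa$ groups together miss more than a $\rho/3$ fraction of the tests is at most $J^\kappa2^\kappa(1-\rho/3)^{\kappa\log^2\lambda}<1$. Fix groups for which this does not happen. They do not depend on the key.

Let $\Sigma_j$ be the set of assignments to the variables read by group $j$ that pass all its tests. It can be listed in time $2^{\lambda^{1-4\gamma+o(1)}}=M^{o(1)}$. Restricting the assignment of a valid signature gives~(a). For~(b), merge the consistent views and set the other variables to $0$. The result fails at most a $\rho/3$ fraction of the tests, so it decodes to a valid signature. \qed

\subsection{Hitting Sets: Proof of Lemma~\ref{lem:hit}}

This is a variant of the reduction of Lund and Yannakakis~\cite{LY94}. The PCP theorem and parallel repetition~\cite{Raz98,Fei98} map $\psi$, in time $|\psi|^{O(\log g)}$, to a Label Cover instance. It consists of a biregular bipartite graph on a vertex set $Z$, with a map $p_{zz'}:[R]\to[R]$ for each edge $zz'$, where $R\le g^{O(1)}$. A labeling satisfies the edge if $p_{zz'}$ sends the label of $z$ to the label of $z'$. If $\psi$ is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies less than a $1/(32g^2)$ fraction. Replacing vertices by copies, with all copies of adjacent vertices joined, preserves the optimum. So we may assume that the sides have equal size and the graph is regular.

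Color $(z,i)$ by $i$ and the side of $z$. For each edge $zz'$ and each $B\subseteq[R]$, create the hyperedge
\[
\{(z,i):p_{zz'}(i)\in B\}\cup\{(z',i'):i'\notin B\}.
\]
The choices $B=[R]$ and $B=\emptyset$ give $e_z$ and $e_{z'}$, and (a) is clear. A satisfying labeling gives~(b).

For (c), let $H$ be a hitting set of size at most $g|Z|$, and let $L_z=\{i:(z,i)\in H\}$. Taking $B=L_{z'}$ shows that $p_{zz'}(L_z)$ meets $L_{z'}$ for every edge. At most $|Z|/4$ lists have more than $4g$ labels, and their vertices touch at most half of the edges. A random label from each list therefore satisfies at least a $1/(32g^2)$ fraction of the edges in expectation. So $\psi$ is satisfiable. \qed

\section{The Facility Graph}\label{app:graph}

\subsection{Proof of Lemma~\ref{lem:setup}}

\paragraph{(S1).}
Since $M=n^{o(1)}$, with probability $1-o(1)$ we have $|\hat\pi_{j,a}-\pi_{j,a}|\le1/M$ for all $j,a$. The lower bound on $|U_{v,a}|$ follows. Also $|F_v|\le M+|\Sigma_{\chi(v)}|(\sqrt M+2)\le(1+1/J)M$. In particular $|F|\le2^\lambda$.

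\paragraph{(S2).}
Call $A\subseteq F$ \emph{generic} if any two of its words agree in fewer than $\lambda$ positions. Two words agree in at least $\lambda$ positions with probability at most $(eD/(b\lambda))^\lambda\le2^{-3\lambda}$. So $F$ is generic with probability $1-o(1)$.

Fix the words of a generic set $A$ with $|A|\le\lambda$, and let $a_i$ be the number of letters they use in position $i$. Then $|A|D-\lambda^3\le\sum_ia_i\le|A|D$. A facility outside $A$ lies in $N(A)$ with probability
\begin{equation}\label{eq:common}
\prod_{i=1}^D\Big(1-\frac{a_i}b\Big)=\exp\Big(-|A|\ln\frac1\theta\pm O\Big(\frac{\lambda^3}b\Big)\Big)=\Big(1\pm\frac\eta3\Big)\theta^{|A|},
\end{equation}
independently of the other facilities. For $|A|\le J$ and a class $U$, the count $|N(A)\cap U|$ is thus binomial, with mean $(1\pm\eta/2)\theta^{|A|}|U|\ge M^{1/2-o(1)}$. By the Chernoff bound, it violates (S2) with probability at most $\exp(-M^{1/2-o(1)})$. There are only $2^{O(\lambda J)}$ pairs $(A,U)$.

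\paragraph{(S3).}
By~\eqref{eq:common}, the expected number of copies of $K_{s,s}$ with a generic first side is at most $2^{2\lambda s}(2\theta^s)^s\le2^{s(1-\lambda)}$. So with probability $1-o(1)$, the graph contains no $K_{s,s}$.

We finish with the K\H{o}v\'ari--S\'os--Tur\'an counting argument~\cite{KST54}. Suppose that every pair $P_i,P'_{i'}$ spans an edge. Let $W=P_1\cup\dots\cup P_{sJ}$, so $|W|\le sJ^2$. Each $P'_{i'}$ contains a facility with at least $s$ neighbors in $W$. The set $W$ has at most $(eJ^2)^s\le h/s$ subsets of size $s$. So $s$ of these $h$ facilities have $s$ common neighbors, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:stats}}

Fix $e$ and $\sigma$, and write $U_v=U_v(\sigma)$. A \emph{clique} is a choice of pairwise adjacent facilities $f_v\in U_v$, one for each $v\in e$. Choose the members one at a time and apply (S2). The number of cliques through any given $f\in U_{v_0}$ is then
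\begin{equation}\label{eq:count}
(1\pm\eta)^J\,\theta^{\binom{|e|}2}\prod_{v\in e\setminus\{v_0\}}|U_v|.
\end{equation}

\paragraph{Part (a).}
By~\eqref{eq:count}, a uniform clique contains $f\in U_{v_0}$ with probability at most $(1+1/J)/|U_{v_0}|$. A class $U_{v,a}$ is used with probability at most $\pi_{\chi(v),a}\le|U_{v,a}|/M$. Multiplying the two bounds gives the claim.

\paragraph{Part (b).}
Condition on $f=f_{v_0}$. For $v\ne v_0$, condition further on $A=x\setminus\{f_v\}$. Then $f_v$ is uniform in $N(A)\cap U_v$, which has at least $\theta^J\sqrt M/2$ members. So $f_v=f'$ with probability at most $\theta$. If $f'\notin A$, then $f_v\in N(f')$ with probability at most $2\theta$, by (S2) for $A$ and for $A\cup\{f'\}$.

If $x\setminus\{f\}$ meets $N(f')\cup\{f'\}$, then for some $v\ne v_0$ either $f_v=f'$, or $f'\notin A$ and $f_v\in N(f')$. The conditional probability is thus at most $3J\theta$. By part~(a), $\Pr[f\in x]\le2/M$.

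\paragraph{Part (c).}
We first prove a counting claim: if $U'_v\subseteq U_v$ and $|U'_v|\ge|U_v|/2$ for all $v\in e$, then at least a $2^{-J^2}$ fraction of the cliques lie in the sets $U'_v$.

Let $U$ be a class and let $T\subseteq F$ have size at least $1/(\eta\theta)$. For a uniform $f\in U$, put $X=|N(f)\cap T|/(\theta|T|)$. By (S2) for sets of size one and two, $\E X\ge1-\eta$ and $\E X^2\le(1+\eta)^2$. So $\E(X-1)^2\le5\eta$, and
\begin{equation}\label{eq:cheb}
\Pr_{f\in U}\big[|N(f)\cap T|<\theta|T|/2\big]\le20\eta.
\end{equation}

Order $e$ as $v_1,v_2,\dots$, and choose $f_{v_1},f_{v_2},\dots$ in turn. Before step $i$, we maintain that for every $l\ge i$ the set $T_l=U'_{v_l}\cap N(\{f_{v_1},\dots,f_{v_{i-1}}\})$ has at least $(\theta/2)^{i-1}|U_{v_l}|/2$ members. These sets are large enough for~\eqref{eq:cheb}. So at most $20\eta J|U_{v_i}|\le|T_i|/2$ choices of $f_{v_i}\in T_i$ break the invariant. This yields at least $4^{-|e|}(\theta/2)^{\binom{|e|}2}\prod_v|U_v|$ cliques. By~\eqref{eq:count}, there are at most $2\theta^{\binom{|e|}2}\prod_v|U_v|$ cliques in total. Since $|e|\le J$ and $J\ge4$, the claim follows.

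Now let $|Q|\le\kappa m$, and let $H(\sigma)$ be the set of $v\in V$ with $|Q\cap U_v(\sigma)|>|U_v(\sigma)|/2$. By (S1),
\[
\E_\sigma|H(\sigma)|\le2\sum_{v,a}\pi_{\chi(v),a}\frac{|Q\cap U_{v,a}|}{|U_{v,a}|}\le\frac{2|Q|}M\le4\kappa^2|Z|=\frac{g|Z|}2.
\]
So $|H(\sigma)|\le g|Z|$ with probability at least $1/2$. In that case some hyperedge avoids $H(\sigma)$, by Lemma~\ref{lem:hit}(c), and $\mu$ picks it with probability $1/|E|$. The claim with $U'_v=U_v\setminus Q$ now gives
\[
\Pr_{x\sim\mu}[x\cap Q=\emptyset]\ge\frac{2^{-J^2}}{2|E|}=2\beta.
\]
This completes the proof. \qed

\begin{thebibliography}{CCKLMNT17}
\small
\bibitem[ABB10]{ABB10} S. Agrawal, D. Boneh, X. Boyen. Efficient lattice (H)IBE in the standard model. EUROCRYPT, 2010.
\bibitem[Ajt96]{Ajt96} M. Ajtai. Generating hard instances of lattice problems. STOC, 1996.
\bibitem[BGHSV06]{BGHSV06} E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM J. Comput., 2006.
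\bibitem[BZ16]{BZ16} M. Bun, M. Zhandry. Order-revealing encryption and the hardness of private learning. TCC, 2016.
\bibitem[CCKLMNT17]{CCKLMNT17} P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. FOCS, 2017.
\bibitem[CKL21]{CKL21} V. Cohen-Addad, Karthik C. S., E. Lee. On approximability of clustering problems without candidate centers. SODA, 2021.
\bibitem[DHS24]{DHS24} M. Dupr\'e la Tour, M. Henzinger, D. Saulpic. Making old things new: A unified algorithm for differentially private clustering. arXiv:2406.11649, 2024.
\bibitem[DKMMN06]{DKMMN06} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT, 2006.
\bibitem[DKPS10]{DKPS10} I. Dinur, S. Khot, W. Perkins, M. Safra. Hardness of finding independent sets in almost 3-colorable graphs. FOCS, 2010.
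\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem[DNRRV09]{DNRRV09} C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC, 2009.
\bibitem[DR06]{DR06} I. Dinur, O. Reingold. Assignment testers: Towards a combinatorial proof of the PCP theorem. SIAM J. Comput., 2006.
\bibitem[Fei98]{Fei98} U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM, 1998.
\bibitem[GGKKKM26]{GGKKKM26} B. Ghazi, C. Guzm\'an, P. Kamath, A. Knop, R. Kumar, P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.
\bibitem[GKM20]{GKM20} B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: Tight approximation ratios. NeurIPS, 2020. arXiv:2008.08007.
\bibitem[GLRSW24]{GLRSW24} V. Guruswami, B. Lin, X. Ren, Y. Sun, K. Wu. Parameterized inapproximability hypothesis under exponential time hypothesis. STOC, 2024.
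\bibitem[Gon85]{Gon85} T. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci., 1985.
\bibitem[HS86]{HS86} D. Hochbaum, D. Shmoys. A unified approach to approximation algorithms for bottleneck problems. J. ACM, 1986.
\bibitem[KST54]{KST54} T. K\H{o}v\'ari, V. S\'os, P. Tur\'an. On a problem of K. Zarankiewicz. Colloq. Math., 1954.
\bibitem[LW15]{LW15} V. Lyubashevsky, D. Wichs. Simple lattice trapdoor sampling from a broad class of distributions. PKC, 2015.
\bibitem[LY94]{LY94} C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. J. ACM, 1994.
\bibitem[MP12]{MP12} D. Micciancio, C. Peikert. Trapdoors for lattices: Simpler, tighter, faster, smaller. EUROCRYPT, 2012.
\bibitem[MR07]{MR07} D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput., 2007.
\bibitem[MS22]{MS22} B. Mahpud, O. Sheffet. A differentially private linear-time fPTAS for the minimum enclosing ball problem. arXiv:2206.03319, 2022.
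\bibitem[MT07]{MT07} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem[NSV16]{NSV16} K. Nissim, U. Stemmer, S. Vadhan. Locating a small cluster privately. PODS, 2016.
\bibitem[NT20]{NT20} A. Nath, E. Taylor. $k$-Median clustering under discrete Fr\'echet and Hausdorff distances. SoCG, 2020.
\bibitem[Raz98]{Raz98} R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.
\bibitem[Rom90]{Rom90} J. Rompel. One-way functions are necessary and sufficient for secure signatures. STOC, 1990.
\end{thebibliography}

\end{document}
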